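# A SHORT PROOF OF THE MINIMALITY HALF OF THE DAO–RODRIGUEZ TABLE OF POLYNOMIAL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider polynomial neural networks with two inputs, one output and activation $z\mapsto z^2$. Dao and Rodriguez list eighteen minimal filling architectures of depths 2 to 7. A recent paper proves that none of their 93 maximal subarchitectures is filling, by a machine evaluation of a recursion built on five dimension bounds. We give a short proof by hand that assumes none of these bounds. One counting lemma, proved by row reduction, shows that every filling architecture of these depths lies above an entry of the list. At depth seven this takes four cases, which produce the thirteen entries. As in the earlier theorem, we grant that the entries themselves are filling. The lemma also recovers the 93 numerical bounds and shows that three architectures left undecided in that paper are not filling.

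## 1. Introduction

**1.1. The objects.** An *architecture* of depth $L$ is a sequence $d=(d_0,\dots,d_L)$ of positive integers. Throughout, $d_0=2$ and the activation $\sigma$ squares each coordinate. The network with weights $\theta=(W_1,\dots,W_L)$, where $W_i\in\mathbb R^{d_i\times d_{i-1}}$, is

$$p_\theta(x)=W_L\,\sigma\,W_{L-1}\,\sigma\cdots\sigma\,W_1x .$$

It is a $d_L$-tuple of binary forms of degree $2^{L-1}$, so it lies in an ambient space of dimension $d_L(2^{L-1}+1)$. The *neurovariety* $V_d$ is the Zariski closure of the set of all $p_\theta$. We call $d$ *filling* if $V_d$ is the ambient space.

Architectures with the same $L$, $d_0$ and $d_L$ are ordered coordinatewise. If $s<d$, then $s$ is a *subarchitecture* of $d$. It is *maximal* if it differs from $d$ by a single neuron. A filling architecture with no filling subarchitecture is *minimal filling*.

**1.2. The table and the theorem reproved here.** Table 1 reproduces the list of Dao and Rodriguez [2, Table 2]. At depth seven we abbreviate $(2,3,b,c,w,e,f,1)$ to the word $bcwef$.

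| $L$ | entries |
|---|---|
| 2 | $(2,2,1)$ |
| 3 | $(2,2,2,1)$ |
| 4 | $(2,3,3,2,1)$ |
| 5 | $(2,3,3,3,2,1)$ |
| 6 | $(2,3,3,4,4,2,1)$ |
| 7 | 45464 |
| 7 | 45544, 55543, 46543 |
| 7 | 45552, 34563, 44554, 35554 |
| 7 | 34652, 35742, 45642, 35644, 36643 |

TABLE 1. The eighteen entries. The last four rows correspond to the four cases of Section 4.

The main theorem of [1], its Theorem 1.1, assumes five dimension bounds, called (D1)–(D5) there. It concludes that each of the 93 maximal subarchitectures of these entries has dimension below the ambient one, with explicit bounds. Granting that the entries are filling, it deduces that they are minimal filling. The proof runs a recursive calculus on every subarchitecture in Lean, and each run unfolds into as many as 73 evaluations of a base bound.

**1.3. Results.**

**Theorem 1.1 (Theorem A).** *Let $d_0=2$, $d_L=1$ and $2\le L\le7$, with activation $z\mapsto z^2$.*

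(i) *Every filling architecture is greater than or equal to an entry of Table 1.*

(ii) *Every subarchitecture $s$ of an entry satisfies $\dim V_s<2^{L-1}+1$.*

(iii) *Granting that the eighteen entries are filling, they are exactly the minimal filling architectures.*

The proof occupies Sections 2–4 and does not enumerate subarchitectures. At depth seven we cut the network at its fourth layer and count parameters on each side. Six linear expressions account for the input side, and three inequalities account for the output side. The table results from requiring the total to reach 65.

The individual bounds are not needed for Theorem 1.1. They are part of the statement in [1], so we prove them too.

**Theorem 1.2 (Theorem B).** *The 93 maximal subarchitectures of the entries satisfy the dimension bounds of* [1, Table 1], *which are reproduced in Section 5.*

The calculus of [1] leaves three deeper architectures undecided [1, Theorem 1.3 and Proposition 10.1]. Our count decides them.

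**Theorem 1.3 (Theorem C).** *With activation $z\mapsto z^2$, the neurovarieties of*

$$(2,3,3,4,7,6,8,3,1),\qquad(2,3,3,5,9,7,4,2,1),\qquad(2,3,3,4,10,17,11,12,4,2)$$

*have dimension at most $128$, $128$ and $497$. The ambient dimensions are $129$, $129$ and $514$, so none is filling.*

**1.4. What is not claimed.** We give no new proof that the eighteen entries are filling. That is known from Jacobian computations over finite fields ([2]; see also [1, Proposition 3.2]), and the statement of [1, Theorem 1.1] grants it as well. Among the theorems above, it enters only Theorem 1.1(iii). Nor do we reprove the depth-eight census of [1].

**1.5. Related work.** The statement of Theorem 1.1(i) is due to Dao and Rodriguez. The revised version of [2] proves it at depth six in Section 4.1, and our Section 3 is that argument written as one formula. Depth seven is treated in an appendix of [2], for whose contents we rely on the account of version 2 in [1, Sections 1.5 and 4.1]. By that account, the appendix quotes the Alexander–Hirschowitz theorem [4], a defectivity criterion of Abo and Brambilla [5], and a bound of Massarenti and Mella [6]. We use none of these.

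The ingredients of our counting lemma are familiar. Its parts (a) and (b) are versions of the parameter count and the recursive bound of Kileel, Trager and Bruna [3], who also studied bottleneck layers. Part (c) is the Grassmannian count behind (D4) of [1]; see also [6]. Part (e) is the classical dimension count for symmetric matrices of bounded rank. Our contribution is to state them all for one object, a spanning set for a layer, and to derive the depth-seven list from a single cut.

## 2. Preliminaries: frames

Regard the weights as indeterminates, and let $K$ be the field they generate over $\mathbb R$. The polynomials vanishing on $V_d$ are exactly the algebraic relations among the coefficients of $p_\theta$. So $\dim V_d$ is the transcendence degree of these coefficients. In particular, $\dim V_d\le h$ if they lie in a subfield of $K$ generated over $\mathbb R$ by $h$ elements.

For $1\le i\le L-1$, the *preactivations* of layer $i$ are the $d_i$ coordinates of $W_i\sigma\cdots\sigma W_1x$, and the *activations* are their squares. The activations of layer 0 are $x_1,x_2$. Thus the activations of layer $i$ are binary forms of degree $2^i$ over $K$.

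An *$(m,h)$-frame* of layer $i$ is a list of $m$ binary forms of degree $2^i$ such that

- their $K$-span contains the activations of layer $i$, and
- their coefficients lie in a subfield of $K$ generated over $\mathbb R$ by at most $h$ elements.

The forms need not be independent. The monomials give layer $i$ a $(2^i+1,0)$-frame.

Finally, put

$$q(m,f)=m+(m-1)+\dots+(m-t+1),\qquad t=\min(m,f).$$

This is nondecreasing in both arguments and is at most $\binom{m+1}2$.

**Lemma 2.1.** *Suppose that layer $i$ has an $(m,h)$-frame. All layers below have index at most $L-1$.*

(a) *If $d_{i+1}\le n$, then layer $i+1$ has an $(n,\;h+n(m-1))$-frame.*

(b) *Layer $i+j$ has a $\big(\binom{m+\nu-1}{\nu},\;h\big)$-frame, where $\nu=2^j$.*

(c) *If $d_i\le n\le m$, then layer $i$ has an $(n,\;h+n(m-n))$-frame.*

(d) *If $i=L-1$, then $\dim V_d\le h+d_Lm$.*

(e) *If $i=L-2$ and $d_L=1$, then $\dim V_d\le h+q(m,d_{L-1})$.*

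*Proof.* Let $z_1,\dots,z_m$ be the frame. For $n\le m$, row reduction places any subspace of $K^m$ of dimension at most $n$ in the row space of an $n\times m$ matrix with an $n\times n$ identity submatrix. Adjoining the remaining entries of that matrix to the subfield gives:

> $(\ast)$ Any $n$ or fewer linear combinations of the $z_k$ lie in the span of $n$ forms whose coefficients need at most $n(m-n)$ further generators.

(a) Each preactivation of layer $i+1$ is a linear combination of the $z_k$. By $(\ast)$ with $n=1$, it is a scalar multiple of a form needing $m-1$ further generators. Take the squares of these forms, and pad the list with zeros.

(b) The activations of layer $i+j$ are homogeneous polynomials of degree $\nu$ in the $z_k$. Take all monomials of that degree in the $z_k$.

(c) Apply $(\ast)$ to the activations of layer $i$.

(d) Each output is a linear combination of the $z_k$. Adjoin its $m$ coefficients.

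(e) Let $t=\min(m,d_{L-1})$. The preactivations of layer $L-1$ lie in the span of $t$ forms needing $t(m-t)$ further generators: use $(\ast)$ if $t<m$, and the frame itself if $t=m$. The output is a quadratic form in these $t$ forms. Adjoin its coefficients, and note that $t(m-t)+\binom{t+1}2=q(m,d_{L-1})$. □

Below, the letters (a)–(e) refer to this lemma. In Sections 3–5 we take $d_L=1$.

## 3. Narrow layers

**Lemma 3.1.** *A filling architecture of depth $2\le L\le6$ is greater than or equal to the entry of that depth. A filling architecture of depth 7 is greater than or equal to $(2,3,3,4,4,4,2,1)$.*

*Proof.* Suppose that a hidden width satisfies $d_k\le m$. Put $n=2^{k-1}$ and $\nu=2^{L-1-k}$, so that the ambient dimension is $2n\nu+1$. Starting from the monomial frame of layer $k-1$ and applying (a), (b), (d) gives

$$\dim V_d\le mn+\binom{m+\nu-1}{\nu}.\tag{1}$$

For $m=1$ the bound is $n+1$, which is below the ambient dimension. So every hidden width of a filling architecture is at least 2.

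For $m=2$ the bound is $2n+\nu+1$. It falls short of the ambient dimension by $(2n-1)(\nu-1)-1$, which is positive when $L\ge4$ and $k\le L-2$. These widths are therefore at least 3.

For $m=3$ the bound is $27,30<33$ when $L=6$ and $k=3,4$. It is $57,39,54<65$ when $L=7$ and $k=3,4,5$. These widths are therefore at least 4. □

## 4. Minimality: deriving the table

Let $d=(2,d_1,b,c,w,e,f,1)$. We cut at layer 4, whose width is $w$.

**4.1. The input side.** Layer 2 has the monomial frame $(5,0)$. By (c), it has a $(4,4)$-frame if $b\le4$ and a $(3,6)$-frame if $b\le3$. From these we get the frames of layer 3 in Table 2. One more use of (a) turns each into a $(w,h)$-frame of layer 4.

| hypothesis | frame of layer 3 | obtained from | $h$ | $w=4$ | $w=5$ | $w=6$ |
|---|---|---|---|---|---|---|
| none | $(9,0)$ | monomials | $8w$ | 32 | 40 | 48 |
| $b\le4,\ c\le5$ | $(5,19)$ | $(4,4)$ by (a) | $19+4w$ | 35 | 39 | 43 |
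| $c\le4$ | $(4,16)$ | $(5,0)$ by (a) | $16+3w$ | 28 | 31 | 34 |
| $b\le3$ | $(6,6)$ | $(3,6)$ by (b) | $6+5w$ | 26 | 31 | 36 |
| $b\le3,\ c\le5$ | $(5,11)$ | $(6,6)$ by (c) | $11+4w$ | 27 | 31 | 35 |
| $b\le3,\ c\le4$ | $(4,14)$ | $(3,6)$ by (a) | $14+3w$ | 26 | 29 | 32 |

TABLE 2. The input side. These frames do not depend on the layers after the fourth.

Let $H$ be the least $h$ among the rows whose hypothesis holds. Then layer 4 has a $(w,H)$-frame.

**4.2. The output side.** Any $(m,h)$-frame of layer 4 gives three bounds:

$$\dim V_d\le h+e(m-1)+q(e,f)\qquad\text{by (a) and (e)},\tag{2}$$

$$\dim V_d\le h+q\Big(\tbinom{m+1}2,f\Big)\qquad\text{by (b) and (e)},\tag{3}$$

$$\dim V_d\le h+\tbinom{m+3}4\qquad\text{by (b) and (d)}.\tag{4}$$

We use them with $(m,h)=(w,H)$ unless another frame is named. Note that $q(4,2)=7$, $q(4,3)=9$, and $q(4,f)=10$ for $f\ge4$.

**4.3. The four cases.**

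*Proof of Theorem 1.1.* (i) Lemma 3.1 settles $L\le6$. Let $d$ be filling of depth 7. Then $\dim V_d=65$, and Lemma 3.1 gives $d_1,b\ge3$, $\;c,w,e\ge4$ and $f\ge2$.

*Case 1: $w=4$.* Here $H\le32$. If $e\le5$, then (2) bounds the dimension by $32+15+15=62$. If $f\le3$, then (3) bounds it by $32+27=59$. If $b=3$ or $c=4$, then $H\le28$ and (4) bounds it by $28+35=63$. Hence $d\ge\mathbf{45464}$.

*Case 2: $w=5$ and $e=4$.* By (2), $H+q(4,f)\ge49$. So $H\ge39$, which forces $b\ge4$ and $c\ge5$. If $f\ge4$, then $d\ge\mathbf{45544}$. Otherwise, since $H\le40$, we have $f=3$ and $H=40$. Then $(b,c)\ne(4,5)$, so $d\ge\mathbf{55543}$ or $d\ge\mathbf{46543}$.

*Case 3: $w=5$ and $e\ge5$.* If $b\ge4$ and $c\ge5$, then $d\ge\mathbf{45552}$. Otherwise $H\le31$. Then $f\ge3$, because at $f=2$ the bound (3) is at most $31+29=60$. If $e\ge6$, then $d\ge\mathbf{34563}$.

If $e=5$, then (2) gives $H+q(5,f)\ge45$. Since $q(5,3)=12$ and $q(5,f)\le15$, we need $f\ge4$ and $H\ge30$. Then $(b,c)\ne(3,4)$, so $d\ge\mathbf{44554}$ or $d\ge\mathbf{35554}$.

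*Case 4: $w\ge6$.* If $e\ge5$, then $d\ge\mathbf{34652}$, so let $e=4$. If $c=4$, then (b) turns the $(4,16)$-frame of layer 3 into a $(10,16)$-frame of layer 4, and (2) bounds the dimension by $16+36+10=62$. So $c\ge5$. Now $w\ge7$ gives $d\ge\mathbf{35742}$, and $b\ge4$ gives $d\ge\mathbf{45642}$.

There remains $w=6$, $b=3$. Here $H\le36$, and (2) gives $H+q(4,f)\ge45$. If $f\ge4$, then $d\ge\mathbf{35644}$. Otherwise $f=3$ and $H=36$, so $c\ge6$ and $d\ge\mathbf{36643}$.

(ii) The thirteen words are pairwise incomparable. Indeed, suppose $u<v$, so that $u$ has the smaller digit sum. Only 45464 has digit sum above 22, and no word lies below it, since it alone has $w=4$. So $u$ has digit sum below 22 and is one of 34652, 34563, 35742, 45642, 45552. But these are the only words satisfying, respectively,

$$(w,e)\ge(6,5),\quad (w,e)\ge(5,6),\quad w\ge7,\quad (b,w)\ge(4,6),\quad (b,c,w,e)\ge(4,5,5,5),$$

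so no word lies above any of them.

If a subarchitecture $s$ of an entry $v$ were filling, then (i) would give an entry $u\le s<v$, which is impossible. So $V_s$ is a proper subvariety of its ambient space and has smaller dimension.

(iii) By (ii), each filling entry is minimal filling. By (i), every other filling architecture has an entry as a subarchitecture, so it is not minimal. □

## 5. The numerical bounds

*Proof of Theorem 1.2.* Each value below equals the one in [1, Table 1], except where a larger value from that table follows in square brackets.

We need one more family of frames. If $d_3=3$, then (a) applied to the monomial frame of layer 2 gives a $(3,12)$-frame of layer 3. By (b), layer 4 has a $(6,12)$-frame and layer 5 has a $(15,12)$-frame. If also $d_4=5$, then (c) gives layer 4 a $(5,17)$-frame.

*Depth at most six.* Lowering each hidden width in turn, (1) gives the bounds $(2)$, $(2,3)$, $(7,7,5)$ and $(11,9,11,9)$ at depths $2,3,4,5$. At depth 6 it gives $19,13,17$ on lowering $d_1,d_2,d_5$.

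Two cases remain at depth 6. On lowering $d_3$, the $(6,12)$-frame and (e) give $12+11=23$ [24]. On lowering $d_4$, the $(6,6)$-frame of Table 2, followed by (a) and (e), gives $6+15+5=26$.

*Depth seven.* Lowering $d_1$ gives 35 in every case, by (1). The other bounds are in Table 3, which is read as follows.

- A single number is the bound (1).
- A three-term sum is (2). First terms $0,14,16,17$ refer to the frames $(17,0)$, $(10,14)$, $(10,16)$, $(5,17)$ of layer 4; the middle two come from Table 2 by (b). Any other first term is $H$.
- A two-term sum with first term 12 is (e) for the $(15,12)$-frame. Any other two-term sum is (3), with first term $H$. □

| entry | lower $b$ | lower $c$ | lower $w$ | lower $e$ | lower $f$ |
|---|---|---|---|---|---|
| 45464 | 26+34=60 [61] | 28+34=62 [63] | 39 | 32+15+14=61 | 32+27=59 [62] |
| 45642 | 35+20+7=62 | 16+36+7=59 | 39+16+7=62 | 0+48+5=53 | 33 |
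| 34563 | 21 | 12+42=54 [56] | 26+27=53 [56] | 29+20+12=61 | 29+29=58 [59] |
| 45552 | 31+20+9=60 | 31+20+9=60 | 32+19=51 [52] | 39+16+7=62 | 33 |
| 35644 | 21 | 14+36+10=60 | 31+16+10=57 | 0+48+6=54 | 35+20+9=64 |
| 35742 | 21 | 14+36+7=57 | 35+20+7=62 | 0+48+5=53 | 33 |
| 34652 | 21 | 12+29=41 [42] | 29+20+9=58 | 14+36+7=57 | 33 |
| 45544 | 31+16+10=57 | 31+16+10=57 | 32+12+10=54 | 0+48+6=54 | 39+16+9=64 |
| 44554 | 29+20+14=63 | 17+20+14=51 | 28+15+14=57 | 31+16+10=57 | 31+20+12=63 |
| 36643 | 21 | 35+20+9=64 | 31+16+9=56 | 0+48+6=54 | 36+20+7=63 |
| 35554 | 21 | 29+20+14=63 | 26+15+14=55 | 31+16+10=57 | 31+20+12=63 |
| 46543 | 31+16+9=56 | 39+16+9=64 | 32+12+9=53 | 0+48+6=54 | 40+16+7=63 |
| 55543 | 39+16+9=64 | 31+16+9=56 | 32+12+9=53 | 0+48+6=54 | 40+16+7=63 |

TABLE 3. Bounds for the maximal subarchitectures at depth seven, in the row order of [1, Table 1].

## 6. Depths eight and nine

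**Lemma 6.1.** *If $L\ge6$ and $d_2\le3$, then layer 4 has a $(14,6)$-frame and layer 5 has a $(30,6)$-frame.*

*Proof.* The $(3,6)$-frame of layer 2 consists of three binary quartics $z_1,z_2,z_3$. They parametrise a point or a plane curve of degree at most 4, so they satisfy a nonzero homogeneous relation $R$ of degree 4 over $K$. Hence the 15 monomials of degree 4 in the $z_k$ span a space of dimension at most 14. The multiples of $R$ give 15 independent relations among the 45 monomials of degree 8, so these span a space of dimension at most 30. In the frames given by (b), keep 14 and 30 spanning monomials respectively. □

*Proof of Theorem 1.3.* A subscript denotes the layer of a frame, and each arrow names the part of Lemma 2.1 used. The starting frames come from Table 2 and Lemma 6.1. For the three architectures, in order,

$$(4,14)_3\xrightarrow{(b)}(10,14)_4\xrightarrow{(a)}(6,68)_5\xrightarrow{(b)}(21,68)_6\xrightarrow{(e)}68+60=128,$$

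$$(14,6)_4\xrightarrow{(a)}(7,97)_5\xrightarrow{(a)}(4,121)_6\xrightarrow{(e)}121+7=128,$$

$$(30,6)_5\xrightarrow{(a)}(11,325)_6\xrightarrow{(a)}(12,445)_7\xrightarrow{(a)}(4,489)_8\xrightarrow{(d)}489+8=497.\qquad\square$$

*Remark 6.2.* These are the only subarchitectures left open in [1, Theorems 1.3 and 1.6]. Granting the filling certificates and the other bounds of those theorems, all 111 depth-eight candidates of [1] are therefore minimal filling. So is $(2,3,4,4,10,17,11,12,4,2)$, as stated in [2], where the codimension $514-497=17$ is reported.

## 7. Controls

The arithmetic above was done by hand and has not been formalised. It can be compared with the Jacobian ranks computed in [1], which are lower bounds for the dimensions. No proof above depends on this comparison.

The entries have 83 distinct maximal subarchitectures. For 71 of them the bound of [1] equals the rank, and Section 5 gives the same value. The other twelve are listed in [1, Table 2]. Nine are the bracketed cases of Section 5, where our bound equals the rank. The last three are 35634, 35732 and 36633. For these, (2) with the $(14,6)$-frame gives $6+39+q(3,f)=51,50,51$, which are again the ranks. Granting those ranks, all 83 dimensions are determined exactly.
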